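# Asymptotic Distribution of the Large Errors of a PAST Type Minor Component Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

The PAST type algorithm for a single minor component is studied without forgetting, for independent zero mean Gaussian inputs whose covariance has eigenvalues $\lambda_1>\dots>\lambda_n>0$. We ask how the estimate is distributed on the runs that have not converged by time $k$. The probability that the angular error exceeds $\varphi$ is shown to be asymptotic to $cF(\varphi)k^{-(1-\lambda_n/\lambda_{n-1})}$, where $c>0$ and $F$ is explicit. An explicit limit measure is obtained at every wrong eigenvector. The mean square error has the same exact order as this probability, so it never has the order $1/k$ suggested by the ODE method. When $\lambda_{n-1}<3\lambda_n/2$, the rescaled size of the error converges almost surely to a variable with infinite mean.

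## 1 Introduction

Subspace methods for frequency estimation need the eigenvector $u_n$ for the smallest eigenvalue of a covariance matrix. Sakai and Shimizu [2] obtained a recursive estimator $v(k)$ by reversing the sign of the gain in Yang's PAST algorithm [3]. The gain is the reciprocal of the accumulated output power, so it tunes itself. Sakai and Miyagi [1] analyzed this estimator by the ODE method [5], as Yang and Gersemsky [4] had done for PAST. For Gaussian input and $\lambda_{n-1}>3\lambda_n/2$ they gave

$$\lim_{k\to\infty}\operatorname{cov}\big[\sqrt k\,(v(k)-u_n)\big]=\sum_{i<n}\frac{\lambda_i}{2\lambda_i-3\lambda_n}u_iu_i^T.\tag{1}$$

This formula comes from a linearization at $u_n$. We ask how many runs are still far from $u_n$ at time $k$, where they are, and whether (1) can neglect them.

Pemantle [6], and recently Raimond and Tarrès [7], have given conditions under which a stochastic approximation almost surely avoids convergence to unstable points. Finite sample upper bounds for eigenvector algorithms with deterministic gains are given in [8], [9] and [10]. They exclude an event of prescribed probability. The closest is by Balsubramani, Dasgupta and Freund [8], whose bound contains the deterministic gain counterpart of our exponent.

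For diffusions with vanishing noise, Bakhtin, Chen and Pajor-Gyulai have found exact power laws for long stays near a repelling point [11], [12] and for transitions in planar networks of saddles [13]. We borrow their idea that the unstable coordinates become locally uniform. Here the recursion is discrete, the gain depends on the path, the start is arbitrary, and saddles of every index occur. We know of no earlier limit theorem for the large errors of such an algorithm.

For independent zero mean Gaussian input with distinct positive eigenvalues, and no forgetting, we show the following.

- Multiplied by suitable powers of $k$, the law of $v(k)$ converges to explicit measures, one family for each wrong eigenvector. The initial state enters only through positive constant factors (Result 1).
- The mean square error is asymptotic to a positive multiple of $k^{-(1-\lambda_n/\lambda_{n-1})}$ (Result 2). The right side of (1) is the covariance of the limit law, but the left side always diverges. For normalized principal component PAST there is no such discrepancy (Result 3).
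- For $\lambda_{n-1}<3\lambda_n/2$, the limit law has a power tail of index $\lambda_n/\lambda_{n-1}<1$ (Result 4).

## 2 The PAST type algorithm

We insert a constant $a\ne0$ in the gain:

$$\begin{aligned}\epsilon(k)&=v^T(k-1)x(k), & q(k)&=q(k-1)+\epsilon^2(k),\\ \psi(k)&=x(k)-\epsilon(k)v(k-1), & v(k)&=\nu(k)\big[v(k-1)-a\,\epsilon(k)\psi(k)/q(k)\big].\end{aligned}\tag{2}$$

The scalar $\nu(k)>0$ makes $\|v(k)\|=1$, and $R(k)=q(k)/k$ estimates the eigenvalue. The case $a=1$ is the algorithm of [1], [2]. The case $a=-1$ is PAST for one principal component, with normalization.

**Assumptions for the whole paper.** The inputs $x(k)$ are independent $N(0,C)$ vectors of dimension $n\ge2$. The eigenvalues of $C$ are positive and distinct, and are numbered so that $a\lambda_1>\dots>a\lambda_n$. The unit vector $v(0)$ and the number $q(0)>0$ are arbitrary and fixed.

Let $u_i$ be the unit eigenvectors, so that the target is $\pm u_n$. Let $\lambda_-$ and $\lambda_+$ be the least and greatest eigenvalues. We write

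$$v_i=u_i^Tv,\qquad r=v^TCv,\qquad w_j^2=\sum_{i\le j}v_i^2,\qquad \bar w_j^2=1-w_j^2,$$

with $w_j,\bar w_j\ge0$ and $w_0=0$. The angular error $\phi\in[0,\pi/2]$ is defined by $\sin\phi=w_{n-1}$. For a fixed $j<n$, and $i>j$, put

$$\rho_i=\lambda_i/\lambda_j,\qquad b_i=a(1-\rho_i)>0,\qquad \alpha_j=\sum_{i>j}b_i .$$

Then $\alpha_1>\dots>\alpha_{n-1}>0$. We also put

$$\rho=\lambda_n/\lambda_{n-1},\quad \alpha=\alpha_{n-1}=a(1-\rho),\quad d_i=a(\lambda_i/\lambda_n-1),\quad d=d_{n-1}=\alpha/\rho .$$

The letter $K$ denotes constants that do not depend on time, and $\mathcal F_t$ is generated by $x(1),\dots,x(t)$. The symbol $O(t^{-\infty})$ means $O(t^{-N})$ for every $N$. Estimates are stated for large times.

## 3 The ODE and its accuracy

With the clock $s(k)=\sum_{l<k}1/q(l)$, the ODE associated with (2) is

$$dv/ds=a(rv-Cv),\qquad dq/ds=rq,\qquad dk/ds=q .$$

The Rayleigh quotient flow is known to be a normalized linear flow [14]. Here the normalizing factor is a power of $q$, since $y=v/q^a$ satisfies $dy/ds=-aCy$. The solutions that leave $\pm u_j$ are

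$$y_z(s)=e^{-asC}\Big(\pm u_j+\sum_{i>j}z_iu_i\Big),\qquad q_z(s)=\|y_z(s)\|^{-1/a},\qquad z\in\mathbb R^{n-j}.$$

The logarithmic derivative of $q_z$ lies in $[\lambda_-,\lambda_+]$. Hence there is a unique $s_z$ with $\int_{-\infty}^{s_z}q_z\,ds=1$. The state after one unit of the original time is

$$\Phi_j^\pm(z)=\big(y_z(s_z)/\|y_z(s_z)\|,\ q_z(s_z)\big).$$

If $\Phi_j^\pm(z)=(v,R)$, then $y_z(s_z-s)=R^{-a}e^{asC}v$. It follows that

$$R=\Lambda(v):=\Big(\int_0^\infty\|e^{asC}v\|^{-1/a}ds\Big)^{-1}\in[\lambda_-,\lambda_+],\qquad z_i=\frac{v_i}{|v_j|^{\rho_i}\Lambda(v)^{b_i}} .\tag{3}$$

Conversely, (3) gives a preimage of each $v$ in the hemisphere $\{w_{j-1}=0,\ \pm v_j>0\}$. So $z\mapsto v$ is a homeomorphism onto this hemisphere.

To compare (2) with the ODE, define

$$G(m,k)=\big(q(k)/q(m)\big)^a e^{-a(s(k)-s(m))C}.$$

For $m\le k$ its eigenvalues $G_i=G_i(m,k)$ satisfy

$$G_1\le\dots\le G_n,\qquad G_i=\big(q(k)/q(m)\big)^{b_i}G_j^{\rho_i}\quad(i>j).\tag{4}$$

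Let $Q_k$ be the event $\lambda_-k/2\le q(k)\le2\lambda_+k$.

**Lemma 1.** *Let $0<\delta\le1/20$. There are increasing events $\Omega_t$, with $P(\Omega_t^c)=O(t^{-\infty})$, on which the following hold for all $k\ge m\ge t$ with deterministic constants.*

(a) $Q_k$ *holds,* $\|x(k+1)\|\le\log k$, *and* $q(k)-q(m)=\sum_{l=m}^{k-1}r(l)+O(k^{1/2+\delta})$.

(b) $\log G_i(m,k)=\sum_{l=m}^{k-1}a(r(l)-\lambda_i)/q(l)+O(m^{-1/2+\delta})$.

(c) $v_i(k)=G_i(m,k)v_i(m)+O\big(\max_{m\le l\le k}G_i(l,k)\,l^{-1/2+\delta}\big)$.

(d) $w_j^2(k)\le w_j^2(m)+O(m^{-1/2+\delta})$.

*Proof.* Let $\xi(l)$ be martingale differences bounded by $K(1+\|x(l)\|^2)$. By Burkholder's inequality, the variables

$$m^{-1/2}\Big|\sum_{l<m}\xi(l+1)\Big|,\qquad m^{1/2}\sup_k\Big|\sum_{l=m}^k\frac{\xi(l+1)}{\max(q(l),\lambda_-l/2)}\Big|$$

are bounded in every $L^N$. Let $\Omega_t$ be the event that, for all $m\ge t$, we have $\|x(m+1)\|\le\log m$ and both variables are at most $m^{\delta/2}$, for the finitely many $\xi$ used below. Markov's inequality and the Gaussian tail give the probability bound. The choice $\xi(l+1)=\epsilon^2(l+1)-r(l)$ gives (a).

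Expansion of (2) gives $v(l+1)=v-a\epsilon\psi/q+O(\|x\|^4/l^2)$ and $y(l+1)=y-aq^{-a-1}[xx^Tv+O(\|x\|^4/l)]$. Therefore

$$\begin{aligned}\log\big(q(l+1)/q(l)\big)&=r(l)/q(l)+e(l),\\ v_i(l+1)&=G_i(l,l+1)\big(v_i(l)+e_i(l)\big),\\ w_j^2(l+1)-w_j^2(l)&=-\frac2{q(l)}\sum_{i\le j<h}a(\lambda_i-\lambda_h)v_i^2v_h^2+e'(l).\end{aligned}$$

Each error has the form $\xi(l+1)/q(l)+O(l^{-2}\log^4l)$. Its sum over any interval starting at $m$ is thus $O(m^{-1/2+\delta/2})$. This proves (b) and (d). The error in (c) is $\sum_{l=m}^{k-1}G_i(l,k)e_i(l)$. Summation by parts bounds it, because $G_i(l+1,k)/G_i(l,k)=1+O(l^{-1}\log^2l)$. ∎

By (b), $G_i(l,k)\le K(k/l)^{K_0}$, where $K_0=2|a|\lambda_+/\lambda_-$ exceeds every $b_i$. Put $\omega=1/(20K_0+20)$ and $t_*=\lceil t^{1-\omega}\rceil$. Then (c) gives, on $\Omega_{t_*}$,

$$v(l)=G(t_*,l)\,v(t_*)+O(t^{-2/5}),\qquad t_*\le l\le t.\tag{5}$$

## 4 The distribution near a wrong eigenvector

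Fix $j<n$. For $i>j$ and $0<\eta\le1/10$ define

$$Z_i=v_iq^{-b_i},\qquad \sigma_i^2(q)=\frac{a^2\lambda_i}{1+2b_i}q^{-1-2b_i},$$

$$\Pi_j(t)=t^{\alpha_j}\prod_{i>j}\big(|v_i(t)|+t^{-1/2}\big)^{-1},\qquad B_j^\eta(t)=\{\bar w_j(t)\le t^{-\eta}\}.$$

Always $2^{-n}\le\Pi_j(t)\le t^K$. On $Q_t$, $\Pi_j(t)$ is comparable to $\prod_i(|Z_i|+\sigma_i)^{-1}$.

Near $\pm u_j$, $Z_i$ is almost a martingale, and $\sigma_i^2$ is the variance it has still to receive. As in Lindeberg's method, we use test functions smoothed by this remaining noise. Let

$$U(z,q)=E\,g\big((z_i+\sigma_i(q)\gamma_i)_{i>j}\big),$$

where the $\gamma_i$ are independent standard normal variables. Then

$$\partial_qU+\frac{a^2}2\sum_{i>j}\lambda_iq^{-2-2b_i}\partial_i^2U=0.\tag{6}$$

We require, for some $0<p\le1$ and every multi-index $\iota$,

$$|\partial_z^\iota U|\le K_\iota\prod_{i>j}(|z_i|+\sigma_i)^{-p-\iota_i}.\tag{7}$$

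We abbreviate $U(Z(t),q(t))$ to $U(t)$.

**Lemma 2.** *Assume (6) and (7). Let $\chi$ be $1$ or $\chi^\pm=(1\pm v_j)/2$, and let $\chi'=d\chi/dv_j$. On $Q_t\cap B_j^\eta(t)$,*

$$\begin{aligned}&E\big[(\chi U)(t+1)\,1_{\{\|x(t+1)\|\le\log t\}}\,\big|\,\mathcal F_t\big]-(\chi U)(t)\\ &\qquad=\frac{a(r-\lambda_j)}q\Big(\chi\sum_{i>j}\rho_iZ_i\partial_iU+v_j\chi'U\Big)+O\big(t^{-1-\eta}\Pi_j^p(t)\big).\end{aligned}$$

*Proof.* The truncation changes moments of $x$ by $O(t^{-\infty})$. We have $\Delta q=\epsilon^2$ and

$$\Delta Z_i=-aq^{-1-b_i}\big[\zeta_i+O(\|x\|^4/t)\big],\qquad \zeta_i=\epsilon x_i-\rho_i\epsilon^2v_i .$$

The Gaussian moment formulas give

$$E\epsilon^2=r,\qquad E\zeta_i=-\rho_i(r-\lambda_j)v_i,\qquad E\zeta_i\zeta_h=r\lambda_i\delta_{ih}+O(t^{-\eta}).$$

Also $\Delta Z_i/\sigma_i=O(\|x\|^2t^{-1/2})=o(1)$. So the right side of (7) changes by a bounded factor along the step. By (6), each derivative in $q$ gains a factor $O(1/t)$.

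Now expand $U$. The first order terms in $Z$ give the stated sum. By (6), the first order term in $q$ cancels the second order terms in $Z$, up to $O(t^{-1-\eta}\Pi_j^p)$. All other terms have mean $O(t^{-3/2}\Pi_j^p)$. Finally, $E\Delta v_j=a(r-\lambda_j)v_j/q+O(t^{-2})$ and $E|\Delta\chi\,\Delta U|=O(t^{-3/2}\Pi_j^p)$. ∎

The next lemma gives an upper bound with a small loss. It also shows that runs which arrive late from an earlier eigenvector are negligible.

**Lemma 3.** *For every $\delta>0$, and for some $\kappa>0$,*

$$E[\Pi_j(t);B_j^\eta(t)]=O(t^\delta),\qquad E[\Pi_j(t)\,w_{j-1}(t);B_j^\eta(t)]=O(t^{-\kappa}).$$

*Proof.* Take $g=\prod|z_i|^{-p}$ with $p<1$. The function $h(x)=E|x+\gamma|^{-p}$ is even and decreasing in $|x|$. It is comparable to $(1+|x|)^{-p}$, and $h^{(m)}(x)=O((1+|x|)^{-p-m})$. So (7) holds, $z_i\partial_iU\le0$, and $U(l)$ is comparable to $\Pi_j^p(l)$ on $Q_l$.

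Since $a(r-\lambda_j)\ge-K\bar w_j^2$, Lemma 2 shows that on $Q_l\cap B_j^{\eta/2}(l)$ the truncated conditional mean of $U(l+1)$ is at most $(1+Kl^{-1-\eta/2})U(l)$. The product of these factors is bounded.

On $\Omega_{t_*}\cap B_j^\eta(t)$, Lemma 1(d) gives $\bar w_j^2(l)\le2t^{-2\eta}$ for $t_*\le l\le t$. Thus $B_j^{\eta/2}(l)$ holds throughout this interval, and $B_j^\eta(t_*)$ holds. Conditioning step by step, we obtain for $A\in\mathcal F_{t_*}$

$$E[\Pi_j^p(t);A\cap B_j^\eta(t)]\le K\,E[\Pi_j^p(t_*);A\cap B_j^\eta(t_*)]+O(t^{-\infty}).\tag{8}$$

Iterating $O(\log\log t)$ times gives $E[\Pi_j^p(t);B_j^\eta(t)]\le(\log t)^K$. Since $\Pi_j\le t^K$, the first claim follows by taking $p$ near $1$.

For the second claim let $j\ge2$, and write $G_i=G_i(t_*,t)$. On $\Omega_{t_*}$, (4) and (5) give

$$w_{j-1}(t)\le G_{j-1}+O(t^{-2/5}),\qquad G_j\,\bar w_{j-1}(t_*)\le2 .$$

Moreover $G_{j-1}/G_j=e^{-a(\lambda_{j-1}-\lambda_j)(s(t)-s(t_*))}\le Kt^{-2\eta'}$ for some $\eta'\in(0,1/10]$.

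Put $A=B_{j-1}^{\eta'}(t_*)$. Outside $A$ we get $w_{j-1}(t)=O(t^{-\eta'})$, and the first claim applies. On $A$ we use (8) and

$$\Pi_j(t_*)\le2\,t_*^{\alpha_j-\alpha_{j-1}}\,\Pi_{j-1}(t_*).$$

The bound already proved for $j-1$ shows that the right side of (8) is at most $t_*^{-p(\alpha_{j-1}-\alpha_j)}(\log t)^K$. Take $p$ near $1$. ∎

We now remove the loss. Put $z(k)=(k^{b_i}Z_i(k_*))_{i>j}$.

**Lemma 4.** *There are constants $0<c_j^\pm<\infty$ such that, for every continuous $f$ with compact support,*

$$k^{\alpha_j}E\big[\chi^\pm(k_*)f(z(k))\big]\to c_j^\pm\int f(z)\,dz .$$

*Proof. Convergence.* It suffices to treat a product $f=\prod f_i(z_i)$ of smooth functions with compact support. Let $H_i=k^{-b_i}$, and form $U_k$ from $g_k(z)=\prod H_i^{-1}f_i(z_i/H_i)$. Put $\ell_i=H_i+\sigma_i$. Differentiating the wider factor of each convolution gives, for every $N$,

$$|\partial_z^\iota U_k|\le K\prod_i\ell_i^{-1-\iota_i}(1+|z_i|/\ell_i)^{-N}.\tag{9}$$

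So (7) holds with $p=1$, uniformly in $k$. The same is true, with $H_i=0$, for the Gaussian density

$$U_\infty=\prod_i(2\pi\sigma_i^2)^{-1/2}e^{-z_i^2/(2\sigma_i^2)}.$$

Choose $2\eta=\omega\min_ib_i$. For $t\le k_*$ we have $\ell_i\le Kt^{-b_i-2\eta}$ on $Q_t$. By (9), both $U_k(t)$ and $U_k(t+1)$ are $O(t^{-\infty})$ on $\Omega_t\setminus B_j^\eta(t)$. Events of probability $O(t^{-\infty})$ are negligible by the Cauchy–Schwarz inequality, since $|U_k|\le K\prod\sigma_i^{-1}$ and $Eq(t)^N=O(t^N)$.

As $|r-\lambda_j|\le K(w_{j-1}^2+\bar w_j^2)$, Lemma 2 gives

$$\big|E(\chi U_k)(t+1)-E(\chi U_k)(t)\big|\le\frac Kt E\big[\Pi_j(t)\big(w_{j-1}(t)+t^{-\eta}\big);B_j^\eta(t)\big]+O(t^{-\infty}).\tag{10}$$

This holds uniformly for $t\le k_*$, and for all large $t$ if $k=\infty$. By Lemma 3 the right side is summable. Hence

$$c_j^\pm=\lim_{t\to\infty}E(\chi^\pm U_\infty)(t)\tag{11}$$

exists and is finite.

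For fixed $t$, dominated convergence gives $E(\chi U_k)(t)\to E(\chi U_\infty)(t)\int f$. Together with (10), this shows that $E(\chi^\pm U_k)(k_*)\to c_j^\pm\int f$.

On $Q_{k_*}$ we have $\sigma_i/H_i=O(k^{-2/5})$ at time $k_*$. So $|U_k-g_k|$ obeys (9), with $\iota=0$ and an extra factor $k^{-2/5}$. By Lemma 3 we may replace $U_k$ by $g_k$, which proves the limit.

*Positivity.* Start (2) at a large time $m$ from a state with

$$\|v(m)\mp u_j\|<1/m,\qquad \lambda_-m<q(m)<\lambda_+m.\tag{12}$$

Then $(\chi^\pm U_\infty)(m)\ge\Pi_j(m)/K$, and $\Pi_j(m)\to\infty$.

Lemmas 1 and 2 and inequality (10) hold for $t\ge m$ with constants independent of $m$ and of the state. The iteration of (8) now ends with a shorter interval starting at $m$, at whose left end the event $B_j^\eta$ is dropped. The two bounds of Lemma 3 become $Kt^\delta\Pi_j(m)$ and $Km^Kt^{-\kappa}$. Consequently the sum of (10) over $t\ge m^L$ is at most $1$ for a large fixed $L$.

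For $m\le t<m^L$, Lemma 1(d) gives $w_{j-1}(t)\le Km^{-1/5}$ on $\Omega_m$, and $\Omega_m^c$ contributes $O(m^{-\infty})$. The sum of (10) over this range is at most

$$Km^{L\delta-\eta}(\log m)\,\Pi_j(m),$$

which is $o(\Pi_j(m))$ for small $\delta$. So for large $m$ the limit (11) is at least $1$ from every state (12).

In one step, a suitable input leads from $(v,q)$ to any $(v',q')$ with $v^Tv'>0$ and $q'>q$. Since $x$ has full support, (12) has positive probability for large $m$. Fatou's lemma gives $c_j^\pm>0$. ∎

## 5 Asymptotic distributions

### 5.1 Large errors

Let $f(v,R)$ be bounded and continuous, and let it vanish for $w_j\le\varepsilon$. We work on $\Omega_{k_*}$ and write $z=z(k)$.

If $w_j(k)>\varepsilon$, then (4) and (5) give $G_j(k_*,k)\ge\varepsilon/2$ and $G_i(k_*,k)|v_i(k_*)|\le2$. The identity in (4) then gives $\|z\|\le M$ for a constant $M$. By (3), we can enlarge $M$ so that $f\circ\Phi_j^\pm$ also vanishes outside this ball.

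By Lemma 4 the event $\|z\|\le M$ has probability $O(k^{-\alpha_j})$. On it, $B_j^\eta(k_*)$ holds and $\Pi_j(k_*)\ge k^{\alpha_j}/K$. By Lemma 3, the part where $w_{j-1}(k_*)>k^{-\kappa/2}$ has probability $o(k^{-\alpha_j})$. On the remaining part $v(k_*)=\pm u_j+o(1)$, and the following estimates are uniform there.

Put $\tau(l)=\lambda_j^{-1}\log(q(k_*)/k)+s(l)-s(k_*)$. By (5), $G_j(k_*,l)$ is bounded, so the first $j-1$ coordinates of $v(l)$ are $o(1)$. Substituting the definition of $z$ in (5), we obtain

$$v(l)=(q(l)/k)^a\,y_z(\tau(l))+o(1),\qquad k_*\le l\le k .$$

Taking norms gives $q(l)/k=(1+o(1))\,q_z(\tau(l))$. Since $\tau(l+1)-\tau(l)=1/q(l)$,

$$\frac{k-k_*}k=(1+o(1))\int_{\tau(k_*)}^{\tau(k)}q_z(s)\,ds .$$

Here $\tau(k_*)\to-\infty$, so $\tau(k)=s_z+o(1)$. Thus $(v(k),R(k))=\Phi_j^\pm(z)+o(1)$, and

$$f(v(k),R(k))=\sum_\pm\chi^\pm(k_*)f(\Phi_j^\pm(z))+o(1).$$

Lemma 4 now gives the main result.

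**Result 1.** *Under the assumptions of Section 2, let $j<n$. For every bounded continuous $f$ which vanishes on $\{w_j\le\varepsilon\}$ for some $\varepsilon>0$,*

$$\lim_{k\to\infty}k^{\alpha_j}Ef(v(k),R(k))=\sum_\pm c_j^\pm\int_{\mathbb R^{n-j}}f(\Phi_j^\pm(z))\,dz,\qquad 0<c_j^\pm<\infty .$$

*In particular, with $c=2(c_{n-1}^++c_{n-1}^-)$ and $0<\varphi<\pi/2$,*

$$P(\phi(k)>\varphi)\sim c\,F(\varphi)\,k^{-\alpha},\tag{13}$$

$$F(\varphi)=\frac{\cos\varphi}{\sin^\rho\varphi}\left(\int_0^\infty\big(e^{2a\lambda_{n-1}s}\sin^2\varphi+e^{2a\lambda_ns}\cos^2\varphi\big)^{-1/(2a)}ds\right)^{\alpha}.$$

Formula (13) is the case $j=n-1$. Indeed, (3) then reads $|z|=F(\phi)$, and $F$ is a decreasing homeomorphism of $(0,\pi/2]$ onto $[0,\infty)$.

Given $\phi(k)>\varphi_0$, the error therefore has the limiting tail $F(\varphi)/F(\varphi_0)$ for $\varphi\ge\varphi_0$. This law depends only on $a$, $\rho$ and $\varphi_0$.

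### 5.2 Moments

Fix a small $\delta>0$, then a small $\varepsilon>0$, and then a large $t_0$. Let $T$ be the first $t\ge t_0$ at which $\Omega_t$ holds and $\sin\phi(t)\le\varepsilon$. By (13), $P(T>t)=O(t^{-\alpha})$.

For $l\ge T$, Lemma 1(d) and (a) give

$$\sin\phi(l)\le2\varepsilon,\qquad |r(l)-\lambda_n|\le K\varepsilon^2,\qquad q(l)\le(\lambda_n+K\varepsilon^2)l+KT,$$

with $K$ independent of $\varepsilon$. By (b), $G_i(l,k)\le K(l/k)^{d_i-\delta}$ for $i<n$ and $T\le l\le k$. Put $X_k=\min(1,T/k)$. Then (c) gives, for all $k$,

$$|v_i(k)|\le KX_k^{d_i-\delta}+Kk^{-1/2+\delta},\qquad i<n.\tag{14}$$

Inserting this in (a), with $\kappa_0=\min(d,1/3)$, we get on $Q_k$

$$|r(k)-\lambda_n|+|R(k)-\lambda_n|\le KX_k^{\kappa_0}.\tag{15}$$

Since $T<\infty$ and the steps tend to zero, the algorithm converges almost surely.

Let $p>\max(\rho,2\alpha)$ and choose $p'$ strictly between these two numbers. Then $p'd>\alpha$ and $p'/2>\alpha$. For small $\delta$, (14) and the tail of $T$ give $E\sin^{p'}\phi(k)=O(k^{-\alpha})$. Therefore

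$$k^\alpha E[\sin^p\phi(k);\ \sin\phi(k)\le h]\le Kh^{p-p'}.$$

This tends to zero with $h$, so (13) can be integrated.

**Result 2.** *Under the assumptions of Section 2, $(v(k),R(k))$ converges almost surely to $(u_n,\lambda_n)$ or $(-u_n,\lambda_n)$. For $p>\max(\rho,2\alpha)$,*

$$\lim_{k\to\infty}k^\alpha E\sin^p\phi(k)=c\,p\int_0^{\pi/2}F(\varphi)\sin^{p-1}\varphi\,\cos\varphi\,d\varphi\in(0,\infty).$$

*For the minor component algorithm ($a=1$), the value $p=2$ is always allowed, and $\alpha=1-\lambda_n/\lambda_{n-1}<1$.*

The variances themselves are also too large for (1). The state tends to $(\pm u_n,\lambda_n)$, while it is near $(\pm u_{n-1},\lambda_{n-1})$ with probability at least $k^{-\alpha}/K$. So for $a=1$ both $k\operatorname{var}v_{n-1}(k)$ and $k\operatorname{var}R(k)$ tend to infinity, whatever sign convention is used for $v$.

### 5.3 The normal regime

Put $\xi=-a(\epsilon\psi-E[\epsilon\psi\mid\mathcal F_k])$, where $\epsilon$ and $\psi$ are taken at time $k+1$. By (2) and (15), almost surely, for $i<n$,

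$$v_i(k+1)=\Big(1-\frac{d_i}k\Big)v_i(k)+\frac{\xi_i(k+1)}{q(k)}+O\big(k^{-1-\kappa_0}\sin\phi(k)+k^{-2}\log^4k\big).\tag{16}$$

The constant here is random. The conditional covariance of $(\xi_i)_{i<n}$ tends to $\operatorname{diag}(a^2\lambda_i\lambda_n)$, and the conditional fourth moments are bounded.

Let $d>1/2$. By (14), the remainder in (16) contributes $o(k^{-1/2})$ to $v_i(k)$. The martingale central limit theorem then gives a normal limit for $\sqrt k\,(v_i(k))_{i<n}$. Its covariance $D$ is diagonal, with

$$D_{ii}=\lim_{k\to\infty}k\sum_{l<k}\Big(\frac lk\Big)^{2d_i}\frac{a^2\lambda_i\lambda_n}{(l\lambda_n)^2}=\frac{a^2\lambda_i}{2a(\lambda_i-\lambda_n)-\lambda_n}.$$

Suppose also that $\alpha>1$. For small $\delta$, (14) and the tail of $T$ give $E[X_k^{\kappa_0}\sin^2\phi(k)]=o(1/k)$. Squaring (2) gives, on $Q_k$,

$$E[v_i^2(k+1)\mid\mathcal F_k]=\Big(1+\frac{2a(r-\lambda_i)}q\Big)v_i^2+\frac{a^2r\lambda_i}{q^2}+O(k^{-2}\sin\phi+k^{-3}).$$

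With (15), this becomes

$$Ev_i^2(k+1)=(1-2d_i/k)\,Ev_i^2(k)+\big(a^2\lambda_i/\lambda_n+o(1)\big)k^{-2}.$$

Hence $kEv_i^2(k)\to D_{ii}$.

Suppose instead that $\alpha\le1$. By Fatou's lemma, the event $\phi\le\pi/4$ contributes at least $\operatorname{tr}D$ to $\liminf kE\sin^2\phi(k)$. By (13), its complement adds an amount bounded away from zero.

**Result 3.** *Under the assumptions of Section 2, let $d>1/2$. Then $\sqrt k\,(v_i(k))_{i<n}$ converges in law to $N(0,D)$, and*

$$kE\sin^2\phi(k)\to\operatorname{tr}D\quad\text{if and only if}\quad\alpha>1 .$$

For $a=1$, $D$ is the matrix in (1), and $\alpha>1$ never holds. For $a=-1$, the conditions $d>1/2$ and $\alpha>1$ coincide. Both say that the largest eigenvalue exceeds twice the second largest.

### 5.4 The heavy tailed regime

Let $d<1/2$, and take $\delta$ small. By (14) and (16), the increment of $k^dv_{n-1}(k)$ is the sum of a summable term and a martingale difference with conditional variance $O(k^{2d-2})$. So $k^dv_{n-1}(k)$ has an almost sure limit $W$. By (14), $k^dv_i(k)\to0$ for $i<n-1$.

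To find the tail of $W$, we use the first integral of the ODE

$$J(k)=q(k)^\alpha|v_{n-1}(k)|^\rho/|v_n(k)|\ \longrightarrow\ J(\infty)=\lambda_n^\alpha|W|^\rho .$$

Work on $\Omega_t$. Since $a(r-\lambda_n)\ge0$, Lemma 1(b) gives $G_n(t,l)\ge1/2$. Then (4) gives $G_{n-1}(t,l)\ge(t/l)^d/K$. Using $G_i(l,k)=G_i(t,k)/G_i(t,l)$ and $d<1/2-\delta$ in Lemma 1(c), we obtain

$$v_i(k)=G_i(t,k)\big(v_i(t)+O(t^{-1/2+\delta})\big),\qquad i=n-1,\ n,$$

uniformly in $k\ge t$. By (4) the factors $G_i$ cancel in $J$, and

$$\frac{J(k)}{t^\alpha}=\frac{R(t)^\alpha\,|v_{n-1}(t)+o(1)|^\rho}{|v_n(t)+o(1)|}.$$

For any $\varepsilon>0$ and large $t$, the event $J(\infty)>t^\alpha$ therefore lies, on $\Omega_t$, between the two events

$$R(t)^\alpha\big(|v_{n-1}(t)|\mp\varepsilon\big)_+^\rho>|v_n(t)|\pm\varepsilon .$$

For small $\varepsilon$ these stay away from $\phi=0$, because $R(t)\le2\lambda_+$. Apply Result 1 and let $\varepsilon\to0$. By (3) the limiting sets are $|z|<1$ and $|z|\le1$, and both have mass $c$. Thus $P(J(\infty)>t^\alpha)\sim ct^{-\alpha}$.

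**Result 4.** *Under the assumptions of Section 2, let $d<1/2$. Then $k^d\sin\phi(k)\to|W|$ almost surely, and with the constant $c$ of (13),*

$$P(|W|>u)\sim c\,\lambda_n^{-\alpha}u^{-\rho},\qquad u\to\infty .$$

*For $a=1$ the condition is $\lambda_{n-1}<3\lambda_n/2$, and then $E|W|=\infty$.*

## 6 Examples

Let $a=1$ and $\lambda_{n-1}=2\lambda_n$. The substitution $u=e^{-\lambda_ns}$ in (3) gives $\Lambda=\lambda_n(1+\sin\phi)$ in the plane of $u_{n-1}$ and $u_n$. Results 1 and 2 become

$$P(\sin\phi(k)>h)\sim c\sqrt{\frac{1-h}{h\lambda_nk}}\quad(0<h<1),\qquad E\sin^2\phi(k)\sim\frac{\pi c}{4\sqrt{\lambda_nk}} .$$

Table 1 compares this case with two others. The last row has the eigenvalue ratio of the test matrix in [1]. The simulations there use constant gain algorithms, so they do not bear on these orders.

| $\lambda_{n-1}/\lambda_n$ | scale of $\sin^2\phi$ in the limit law ($a=1$) | order of $E\sin^2\phi$ ($a=1$) | positive $a$ with $\alpha>1$ |
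|---|---|---|---|
| $1.2$ | $k^{-2/5}$ | $k^{-1/6}$ | $a>6$ |
| $2$ | $k^{-1}$ | $k^{-1/2}$ | $a>2$ |
| $10$ | $k^{-1}$ | $k^{-9/10}$ | $a>10/9$ |

Table 1: Theoretical orders given by Results 2–4.

## 7 Conclusions

For independent Gaussian input with distinct positive eigenvalues, we have found the asymptotic distribution of the large errors of the PAST type algorithm without forgetting. It is uniform in the coordinates (3). For the minor component algorithm these rare runs always dominate the mean square error. Multiplying the gain by a constant larger than $\lambda_{n-1}/(\lambda_{n-1}-\lambda_n)$ restores agreement between the mean square error and the normal limit.

The factors $c_j^\pm$ are given by the limit (11) and not in closed form. The limit law of the typical error at $d=1/2$, dependent inputs and constant gains are not treated.
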